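\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}

\title{Causal Survival Inference with Negative Controls\\ and Learned Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider inference on a subgroup treatment effect when the outcome is censored, confounding is unmeasured, and negative controls are available. Gao et al.\ (2026) state that their estimator is asymptotically normal around a weighted effect once the bridge functions and survival nuisances are estimated at rate $o_p(n^{-1/4})$. We show that no estimator has this property, and we replace the statement by a sharp theory. We prove a central limit theorem, under a product-rate condition and arbitrary latent effect heterogeneity, around an average effect whose positive weights are learned from the data. We then determine up to constants the minimax errors for this target, for the original target, and for the best possible population estimand. With nuisance errors of order $\eps\in[n^{-1/2},n^{-1/4}]$, learned weights give error $n^{-1/2}$. In contrast, \emph{every} population estimand that equals the treatment effect when that effect is constant has error at least of order $\eps$. The lower bounds hold even for discrete, uniformly strong proxies.
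\end{abstract}

\section{Introduction}

Causal survival forests \cite{csf} estimate heterogeneous treatment effects from right-censored data by residualizing both the treatment and the outcome. Within a subgroup, the resulting score is Neyman orthogonal. Root-$n$ inference is therefore possible with nuisance estimates that converge more slowly \cite{dml}.

When confounding is unmeasured, proximal causal inference replaces regression functions by bridge functions of negative controls \cite{miao}. Doubly robust methods are available for average effects \cite{cui,kallus,ghassami}, conditional effects \cite{sverdrup}, and survival curves \cite{ying,brahma}. They use a bridge for the inverse propensity score or for the treatment odds. Bennett et al.\ \cite{bennett} also treat a partially linear model with a constant effect.

The negative control causal survival forest (NC-CSF) of Gao et al.\ \cite{gao} uses a bridge for the propensity score itself. Its main result, Proposition~3.6, asserts root-$n$ normality around a weighted subgroup effect $\tau^w$, with no homogeneity assumption, when all nuisance errors are $o_p(n^{-1/4})$. That proposition is false as stated. This paper determines what these nuisance estimates do allow.

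\begin{enumerate}
\item \textit{Method.} We give an estimator that is asymptotically normal around a positively weighted effect, with weights set by the fitted treatment bridge (Theorem~\ref{thm:clt}). It needs no outcome bridge for the treated arm. The treatment bridge enters the rate condition only through its conditional moment residual. For a constant effect the target is $\tau^w$ itself.

\item \textit{Theory.} We find three minimax rates (Theorem~\ref{thm:minimax}): for $\tau^w$, for the best population estimand, and for learned weights. Under heterogeneity, no choice of population estimand removes the first-order nuisance error, while learned weights do.

\item \textit{The original target.} For $\tau^w$, every estimator fails at some fixed distribution (Proposition~\ref{prop:fixed}). Three additional nuisance functions restore asymptotic normality (Proposition~\ref{prop:repair}).
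\end{enumerate}

Our estimating equation is a proximal form of that of Robins, Mark and Newey \cite{rmn}; for a constant effect, the closest analysis is \cite{bennett}. Sample-dependent targets appear in \cite{crump,hubbard}. Extending a constant effect to an estimand that is convenient for inference is the approach of \cite{crump,vd}. We use the structure-agnostic minimax framework of \cite{bkw,jin}, and random signs on small cells as in \cite{ritov,robins09}. Those lower bounds concern a given functional. The main new argument here is a chain of indistinguishable models that bounds the risk of all estimands at once.

\paragraph{Organization.} Section~\ref{sec:background} gives the setup. Section~\ref{sec:method} presents the estimator and the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendix.

\section{Background}\label{sec:background}

We set up the model of \cite{gao} and then recall the statement to be replaced.

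\subsection{Problem Formulation}

Each unit has covariates $X$, a latent confounder $U$, negative controls $W$ and $Z$, a treatment $A\in\{0,1\}$, and potential event and censoring times $T(a)$ and $C(a)$. Put $T=T(A)$, $C=C(A)$ and $V=(X,W,Z,A)$. We observe independent copies of $O=(V,\min(T,C),\one\{T\le C\})$.

We scale time so that the horizon is $1$. Let $G(a)$ be either $\min\{T(a),1\}$ or $\one\{T(a)>1\}$, and put
\[
G=G(A),\qquad \tau(X,U)=\E[G(1)-G(0)\mid X,U].
\]
Fix a subgroup $\mathcal S$, possibly learned from independent data. All distributions are conditional on $X\in\mathcal S$, and $n$ is the number of estimation units in $\mathcal S$. For a weight $v=v(A,Z,X)\ge0$, define
\[
\tau[v]=\frac{\E[v\,\tau(X,U)]}{\E[v]}.
\]
We write $\|\cdot\|$ for the $L_2(P)$ norm, with time integrated over $[0,1]$ when it is an argument. Expectations of fitted functions hold the fit fixed, and $\E_n$ denotes a sample mean.

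\subsection{Negative Controls and Bridge Functions Preliminaries}

As in \cite{gao}, for $a\in\{0,1\}$ we assume
\begin{gather}
(A,Z)\perp (T(a),C(a),W)\mid X,U,\qquad C\perp T\mid V,\label{eq:ind}\\
\E[f_a(W,X)-G(a)\mid X,U]=0,\qquad \E[A-q(Z,X)\mid X,U]=0.\label{eq:bridge}
\end{gather}
These imply the observable equations
\begin{equation}\label{eq:obs}
\E[G-f_A(W,X)\mid Z,A,X]=0,\qquad \E[A-q(Z,X)\mid W,X]=0.
\end{equation}
On $[0,1]$, let censoring have hazard $\lambda(t\mid V)$, cumulative hazard $\Lambda$ and survival function $S_C=e^{-\Lambda}$. Let $\rho(t\mid V)=\E[G\mid T>t,V]$, taken as zero if $\Prob(T>t\mid V)=0$. For a fixed $L\ge4$, the nuisance functions and their estimates satisfy
\begin{equation}\label{eq:bounds}
1/L\le q\le 1-1/L,\qquad |f_a|\le L,\qquad 0\le\lambda\le L,\qquad 0\le\rho\le1.
\end{equation}
The algorithms of \cite{gao} clip $\hat q$ to such an interval, so its consistency forces the first bound. Constants in $\lesssim$ and $\asymp$ depend only on $L$ unless stated otherwise.

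\subsection{NC-CSF Preliminaries}

With $Y=\min(T,C,1)$ and $\Delta=\one\{C\ge\min(T,1)\}$, the censoring-corrected outcome \cite{csf} is
\[
\Gamma=\frac{\Delta G+(1-\Delta)\rho(Y\mid V)}{S_C(Y\mid V)}-\int_0^{Y}\frac{\rho(t\mid V)\lambda(t\mid V)}{S_C(t\mid V)}\,dt .
\]
We write $\hat\Gamma$ for the version built from $(\hat\lambda,\hat\rho)$. Following the algorithms and proofs of \cite{gao}, put $m=qf_1+(1-q)f_0$. The NC-CSF subgroup estimator and its target are
\[
\hat\tau^{\rm NC}=\frac{\E_n[(A-\hat q)(\hat\Gamma-\hat m)]}{\E_n[(A-\hat q)^2]},\qquad \tau^w=\tau[(A-q)^2].
\]
Proposition~3.6 of \cite{gao} asserts that $\sqrt n(\hat\tau^{\rm NC}-\tau^w)$ has a centered normal limit if $q,m,S_C,\Lambda,\rho$ are estimated with $L_2$ errors $o_p(n^{-1/4})$.

\section{Method}\label{sec:method}

\subsection{First-Order Bias of NC-CSF}

The proof of orthogonality in \cite[Proposition~3.5]{gao} shows that the derivatives of the score have mean zero given $X$. This covers nuisance errors that depend on $X$ alone. Errors in $q$ and $m$ also depend on the proxies, and they need not cancel.

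\begin{example}[A fixed distribution]\label{ex:bias}
Take no covariates and no censoring. Let $U=W$ be a fair sign, and let $Z$ be a sign with $\E[Z\mid U]=U/2$. Set $\Prob(A=1\mid U,Z)=1/2+U/8$. Let $G(0)=G(1)$ be an independent fair coin. Then $\tau^w=0$, $q=1/2+Z/4$ and $f_0=f_1=m=1/2$.

Suppose that $\hat f_1=1/2+n^{-1/3}$ and that the other estimates are exact, so $\hat m=m+n^{-1/3}q$. Since $\E[(A-q)q]=-3/64$ and $\E[(A-q)^2]=9/32$,
\[
n^{1/3}(\hat\tau^{\rm NC}-\tau^w)\longrightarrow 1/6\quad\text{in probability}.
\]
The example also applies if $m$ is read as $\E[G\mid X,W,Z]$, as in Section~3.1 of \cite{gao}.
\end{example}

\subsection{Oracle Estimator}

We use $A-q$ as an instrument for $A$ and subtract only the control-arm bridge:
\[
\tilde\theta=\frac{\E_n[(A-q)(\Gamma-f_0)]}{\E_n[A(1-q)]}.
\]
For any function $\bar q(Z,X)$ obeying \eqref{eq:bounds}, define
\[
\theta(\bar q)=\tau[A(1-\bar q)].
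\]
The oracle estimates $\theta(q)$.

\subsection{Empirical Estimator}

Split the sample into a fixed number of folds, of sizes $n_1,\dots,n_K$. For fold $k$, fit $(\hat q_k,\hat f_{0,k},\hat\lambda_k,\hat\rho_k)$ on data outside that fold. Evaluating each unit with the fit for its fold, compute
\[
\hat\theta=\frac{\E_n[(A-\hat q)(\hat\Gamma-\hat f_0)]}{\E_n[A(1-\hat q)]},\qquad
\hat\sigma^2=\frac{\E_n[(A-\hat q)^2(\hat\Gamma-\hat f_0-\hat\theta A)^2]}{\E_n[A(1-\hat q)]^2}.
\]
The \emph{learned-weight effect} is $\theta(\hat q)$, where inside $\theta(\cdot)$ we set $\hat q=\sum_k(n_k/n)\hat q_k$. We also allow a single fit on independent training data.

\subsection{Theories}

For a fit $\hat\eta=(\hat q,\hat f_0,\hat\lambda,\hat\rho)$, put
\[
\mathcal B(\hat\eta)=\big\|\E[A-\hat q\mid W,X]\big\|\,\|\hat f_0-f_0\|+\|\hat\lambda-\lambda\|\,\|\hat\rho-\rho\| .
\]
By \eqref{eq:obs}, the first factor is at most $\|\hat q-q\|$. It can be much smaller when the bridge equation is ill-posed.

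\begin{proposition}[Second-order bias]\label{prop:bias}
Assume \eqref{eq:ind}, \eqref{eq:bounds}, $\Prob(A=1)\ge1/L$, and the equation for $f_0$ in \eqref{eq:bridge}. For a fixed fit $\hat\eta$, the score
\[
\psi=(A-\hat q)\{\hat\Gamma-\hat f_0-\theta(\hat q)A\}
\]
satisfies $|\E\psi|\lesssim\mathcal B(\hat\eta)$. Neither $f_1$ nor $q$ needs to exist.
\end{proposition}

\begin{remark}[Interpretation of the target]
Under \eqref{eq:bridge}, $\theta(\hat q)$ averages $\tau(X,U)$ with weights $\E[A(1-\hat q)\mid X,U]\in[L^{-2},1]$, whatever the quality of $\hat q$. If $A\perp Z\mid X,U$, then $\theta(q)$ is the overlap-weighted effect for the latent propensity score. If the effect is constant on $\mathcal S$, then $\theta(\hat q)=\tau^w$.
\end{remark}

\begin{theorem}[Inference with learned weights]\label{thm:clt}
Make the assumptions of Proposition~\ref{prop:bias}.
\begin{enumerate}
\item[(i)] \emph{Finite samples.} Let $\hat\eta$ be fitted on independent data, and suppose $\Var(\psi)\ge v_0>0$. Conditionally on the training data, for $n\ge2$,
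\[
\sup_z\Big|\Prob\Big(\frac{\sqrt n\{\hat\theta-\theta(\hat q)\}}{\hat\sigma}\le z\Big)-\Phi(z)\Big|\lesssim\sqrt{\frac{\log n}{n}}+\sqrt n\,\mathcal B(\hat\eta),
\]
with a constant depending only on $L$ and $v_0$.
\item[(ii)] \emph{Cross-fitting.} Fix a distribution for which $q$ exists. Suppose that in each fold the four estimates are $L_2$-consistent and $\mathcal B(\hat\eta_k)=o_p(n^{-1/2})$. Then
\[
\sqrt n\{\hat\theta-\theta(\hat q)\}=\sqrt n\{\tilde\theta-\theta(q)\}+o_p(1)\overset{d}{\longrightarrow}N(0,\sigma^2),
\]
where $\sigma^2=\Var[(A-q)\{\Gamma-f_0-\theta(q)A\}]/\E[A(1-q)]^2$. Moreover, $\hat\sigma^2\to\sigma^2$ in probability.
\end{enumerate}
\end{theorem}

The rate conditions on the bridges are weaker than $o_p(n^{-1/4})$ errors for $q$, $f_0$ and $f_1$. The theorem also changes two features of the statement in \cite{gao}: the centering depends on $\hat q$, and the censoring rate concerns $\lambda$ rather than $\Lambda$. We next show that neither change can simply be undone.

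A \emph{pilot} $\bar\eta=(\bar q,\bar f_0,\bar f_1,\bar\lambda,\bar\rho)$ is a nonrandom set of functions obeying \eqref{eq:bounds}. It represents the output of the nuisance stage. Fix $\kappa\in[0,1]$ and tolerances $\eps_q,\eps_f,\eps_\lambda,\eps_\Lambda,\eps_\rho\in[n^{-1/2},1]$. A pair $(P,\bar\eta)$ is \emph{admissible} if $P$ satisfies \eqref{eq:ind}--\eqref{eq:bounds}, $\Var\{\tau(X,U)\}\le\kappa^2$, and
\begin{gather*}
\|\bar q-q\|\le\eps_q,\qquad \max_a\|\bar f_a-f_a\|\le\eps_f,\\
\|\bar\lambda-\lambda\|\le\eps_\lambda,\qquad \big\|\sup_{t\le1}|\bar\Lambda-\Lambda|\big\|\le\eps_\Lambda,\qquad \|\bar\rho-\rho\|\le\eps_\rho .
\end{gather*}
If the bridges are not unique, $P$ includes a choice of them. We allow $X$ to range over an interval, and $U,W,Z$ to take at least $16$ values.

A \emph{target} is any map $\vartheta(P,\bar\eta)\in[-1,1]$ that equals $\tau_0$ whenever $\tau(X,U)=\tau_0$ almost surely. It is a \emph{population target} if it does not depend on the pilot. Population targets include the average effect, the effect on the treated, $\tau^w$, every other nonnegatively weighted average with weights determined by $P$, and the quantiles of $\tau(X,U)$. They may depend on $n$, $\kappa$ and the tolerances. Define
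\[
\mathcal R(\vartheta)=\inf_{\hat\vartheta}\ \sup_{(P,\bar\eta)\text{ admissible}}\E_P\big|\hat\vartheta(O_1,\dots,O_n,\bar\eta)-\vartheta(P,\bar\eta)\big|.
\]

Call $P$ \emph{well conditioned} if $U,W,Z$ each take $16$ values and, for every $x$, the following matrices have inverses bounded by an absolute constant: $\Prob(W=w,Z=z,A=a\mid X=x)$ for each $a$, their sum, and $\Prob(W=w\mid U=u,X=x)$. For such laws the bridges are unique and the completeness conditions of \cite{gao} hold.

\begin{theorem}[Minimax rates]\label{thm:minimax}
Put $r_n=n^{-1/2}+\eps_q\eps_f+\min(\eps_f,\eps_\Lambda,\eps_\lambda\eps_\rho)$. For either choice of $G$,
\begin{align}
\mathcal R(\tau^w)&\asymp r_n+\kappa\eps_q+\min(\kappa,\eps_f),\label{eq:rate1}\\
\inf_{\text{population targets }\vartheta}\mathcal R(\vartheta)&\asymp r_n+\min(\kappa\eps_q,\eps_f),\label{eq:rate2}\\
\inf_{\text{all targets }\vartheta}\mathcal R(\vartheta)\ \asymp\ \mathcal R(\theta(\bar q))&\asymp r_n.\label{eq:rate3}
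\end{align}
The rates are unchanged if $P$ must be well conditioned and the pilot errors are measured in the supremum norm.
\end{theorem}

For fixed $\kappa>0$, the theorem has the following consequences.
\begin{itemize}
\item The target $\tau^w$ is root-$n$ estimable if and only if \emph{both} $\eps_q$ and $\eps_f$ are $O(n^{-1/2})$.
\item No population target is root-$n$ estimable unless $\min(\eps_q,\eps_f)=O(n^{-1/2})$.
\item If all tolerances equal $\eps\le n^{-1/4}$, the three rates are $\eps$, $\eps$ and $n^{-1/2}$.
\item If instead $\eps_\lambda=1$, then even \eqref{eq:rate3} is of order $\eps$. Rates for the cumulative hazard alone therefore do not suffice. See \cite{yingnote} for a related warning about doubly robust estimators in continuous time.
\end{itemize}

Proposition~3.6 of \cite{gao} concerns a fixed distribution, whereas minimax bounds let the distribution vary with $n$. For $\tau^w$, the failure persists at a fixed distribution.

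\begin{proposition}[Failure of every estimator]\label{prop:fixed}
Let $\eps_n\le1$ and $\sqrt n\,\eps_n\to\infty$. For every sequence of estimators $\hat\tau_n(O_1,\dots,O_n,\bar\eta)$, there exist one well-conditioned uncensored law satisfying \eqref{eq:ind}--\eqref{eq:bounds}, and pilots $\bar\eta_n$ with supremum-norm errors at most $\eps_n$, such that $\sqrt n(\hat\tau_n-\tau^w)$ is not bounded in probability.
\end{proposition}

Inference on $\tau^w$ thus requires more information. The usual adjoint correction \cite{ichimura,bennett} identifies additional nuisance functions that suffice. Put $r=A-q$ and $g=f_1-f_0$. Suppose that bounded functions $\alpha(A,Z,X)$, $\beta_0(W,X)$ and $\beta_1(W,X)$ solve
\begin{equation}\label{eq:adjoint}
\begin{gathered}
\E[\one\{A=a\}\alpha\mid W,X]=(2a-1)\E[r^2\mid W,X],\qquad a\in\{0,1\},\\
\E[\beta_0+2r\mid Z,X]=0,\qquad \E[\beta_1+2rg\mid Z,X]=0 .
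\end{gathered}
\end{equation}
They exist for every well-conditioned law. Define
\[
N=r^2g+\alpha(\Gamma-f_A)+\beta_1r,\qquad D=r^2+\beta_0r.
\]
NC-CSF corresponds to $\alpha=r$ and $\beta_0=\beta_1=0$, which in general do not solve \eqref{eq:adjoint}.

\begin{proposition}[Inference on the original target]\label{prop:repair}
Assume \eqref{eq:ind}--\eqref{eq:bounds} and \eqref{eq:adjoint}. Let all nuisance estimates be cross-fitted, uniformly bounded and $L_2$-consistent. Write $\delta_q=\hat q-q$, and similarly for the other errors, with $\delta_f$ and $\delta_\beta$ denoting pairs. Suppose that in each fold
\[
\|\delta_q\|(\|\delta_q\|+\|\delta_f\|+\|\delta_\beta\|)+\|\delta_f\|\|\delta_\alpha\|+\|\delta_\lambda\|\|\delta_\rho\|=o_p(n^{-1/2}).
\]
Then $\sqrt n(\E_n\hat N/\E_n\hat D-\tau^w)$ converges to a centered normal law with variance $\Var(N-\tau^wD)/\E[r^2]^2$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

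Without unmeasured confounding, an accurate propensity score gives an accurate inverse propensity score. Theorem~\ref{thm:minimax} shows that the corresponding implication fails for bridges, even with strong proxies. An analyst with only the NC-CSF nuisance estimates can report the learned-weight effect. Reporting a population estimand at the root-$n$ rate requires further information, such as that in Proposition~\ref{prop:repair}.

The results have limitations. As in \cite{gao}, the subgroup is fixed or chosen independently. The bound on $q$ in \eqref{eq:bounds} is a real restriction, since a bridge need not lie in $[0,1]$. The lower bounds impose no smoothness in $X$, and such structure can improve the rates. The variances above differ in general from the one stated in \cite{gao}, and we claim optimality of rates only.

\begin{thebibliography}{99}\small

\bibitem{bkw} S.~Balakrishnan, E.~H. Kennedy and L.~Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

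\bibitem{bennett} A.~Bennett, N.~Kallus, X.~Mao, W.~Newey, V.~Syrgkanis and M.~Uehara. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

\bibitem{brahma} D.~Brahma, R.~Meng, L.~Carin and R.~Henao. Flexible doubly robust proximal causal inference for censored outcomes. arXiv:2610.20893.

\bibitem{dml} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, 2018.

\bibitem{crump} R.~K. Crump, V.~J. Hotz, G.~W. Imbens and O.~A. Mitnik. Moving the goalposts: addressing limited overlap in the estimation of average treatment effects by changing the estimand. NBER Technical Working Paper 330, 2006.

\bibitem{csf} Y.~Cui, M.~R. Kosorok, E.~Sverdrup, S.~Wager and R.~Zhu. Estimating heterogeneous treatment effects with right-censored data via causal survival forests. \emph{J. R. Stat. Soc. B}, 85, 2023.

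\bibitem{cui} Y.~Cui, H.~Pu, X.~Shi, W.~Miao and E.~Tchetgen Tchetgen. Semiparametric proximal causal inference. \emph{J. Amer. Statist. Assoc.}, 119, 2024.

\bibitem{gao} Z.~Gao, K.~Hong, L.~Ma, Q.~Wu, Z.~Izzo and R.~Liu. Causal survival forests with negative controls. arXiv:2608.19749, 2026.

\bibitem{ghassami} A.~Ghassami, A.~Ying, I.~Shpitser and E.~Tchetgen Tchetgen. Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference. \emph{AISTATS}, 2022.

\bibitem{hubbard} A.~E. Hubbard, S.~Kherad-Pajouh and M.~J. van der Laan. Statistical inference for data adaptive target parameters. \emph{Int. J. Biostat.}, 12, 2016.

\bibitem{ichimura} H.~Ichimura and W.~K. Newey. The influence function of semiparametric estimators. \emph{Quantitative Economics}, 13, 2022.

\bibitem{jin} J.~Jin and V.~Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

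\bibitem{kallus} N.~Kallus, X.~Mao, M.~Uehara and Z.~Zhang. Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

\bibitem{miao} W.~Miao, Z.~Geng and E.~Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105, 2018.

\bibitem{rmn} J.~M. Robins, S.~D. Mark and W.~K. Newey. Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics}, 48, 1992.

\bibitem{ritov} J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 1997.

\bibitem{robins09} J.~Robins, E.~Tchetgen Tchetgen, L.~Li and A.~van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Statist.}, 3, 2009.

\bibitem{sverdrup} E.~Sverdrup and Y.~Cui. Proximal causal learning of conditional average treatment effects. \emph{ICML}, 2023.

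\bibitem{tsiatis} A.~Tsiatis. A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA}, 72, 1975.

\bibitem{vd} S.~Vansteelandt and O.~Dukes. Assumption-lean inference for generalised linear model parameters. \emph{J. R. Stat. Soc. B}, 84, 2022.

\bibitem{yingnote} A.~Ying. A cautionary note on doubly robust estimators involving continuous-time structure. arXiv preprint, 2023.

\bibitem{ying} A.~Ying, Y.~Cui and E.~Tchetgen Tchetgen. Proximal causal inference for marginal counterfactual survival curves. arXiv:2204.13144.

\end{thebibliography}

\appendix

\section{Proofs of the Upper Bounds}

The first lemma records the standard double robustness of the censoring correction.

\begin{lemma}\label{lem:cens}
For fixed $(\hat\lambda,\hat\rho)$ obeying \eqref{eq:bounds}, we have $|\hat\Gamma|\lesssim1$ and
\[
\E\big|\E[\hat\Gamma-G\mid V]\big|\lesssim\|\hat\lambda-\lambda\|\|\hat\rho-\rho\|,\qquad
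\|\hat\Gamma-\Gamma\|\lesssim\|\hat\lambda-\lambda\|+\|\hat\rho-\rho\|.
\]
If $\hat\rho=0$, then also $\E|\E[\hat\Gamma-G\mid V]|\lesssim\|\sup_{t\le1}|\hat\Lambda-\Lambda|\|$.
\end{lemma}

\begin{proof}
Boundedness is immediate. Condition on $V$, and put $H=e^{\hat\Lambda-\Lambda}$ and $S_T(t)=\Prob(T>t\mid V)$. The uncensored term of $\hat\Gamma$ has mean
\[
\E[G\,H(T\wedge1)\mid V]=\E[G\mid V]+\int_0^1S_T\rho H'\,dt .
\]
The left side gives the last claim. The censored term has mean $\int_0^1S_T\hat\rho\lambda H\,dt$. The subtracted integral has mean $\int_0^1S_T\hat\rho\hat\lambda H\,dt$. Since $H'=(\hat\lambda-\lambda)H$,
\[
\E[\hat\Gamma-G\mid V]=\int_0^1S_TH(\rho-\hat\rho)(\hat\lambda-\lambda)\,dt,
\]
and Cauchy--Schwarz gives the product bound. For the $L_2$ bound, compare the terms of $\hat\Gamma$ and $\Gamma$ using
\[
\sup_{t\le1}|\hat\Lambda-\Lambda|\le\int_0^1|\hat\lambda-\lambda|\,dt,\qquad
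\E[(1-\Delta)(\hat\rho-\rho)^2(Y\mid V)]\le L\|\hat\rho-\rho\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Write $G=G(0)+A\{G(1)-G(0)\}$ and condition on $(X,U)$. By \eqref{eq:ind} and the equation for $f_0$,
\[
\E[(A-\hat q)G]=\E[(A-\hat q)f_0]+\E[A(1-\hat q)\tau(X,U)].
\]
The last term is $\theta(\hat q)\E[A(1-\hat q)]$. Hence
\begin{equation}\label{eq:identity}
\E\psi=\E[(A-\hat q)(f_0-\hat f_0)]+\E[(A-\hat q)(\hat\Gamma-G)].
\end{equation}
In the first term, condition on $(W,X)$ and apply Cauchy--Schwarz. In the second, apply Lemma~\ref{lem:cens}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
(i) Put $d_n=\sqrt{\log n/n}$. We may assume that $n$ is large and $\sqrt n\,\mathcal B(\hat\eta)\le1$. Note that $\E[A(1-\hat q)]\ge L^{-2}$. By Hoeffding's inequality, with probability $1-O(1/n)$ the sample means of $A(1-\hat q)$, $\psi$ and $\psi^2$ are within $O(d_n)$ of their expectations. On this event $|\hat\theta-\theta(\hat q)|\lesssim d_n$, so the numerator of $\hat\sigma^2$ is $\Var(\psi)+O(d_n)$. Therefore
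\[
\frac{\sqrt n\{\hat\theta-\theta(\hat q)\}}{\hat\sigma}=\frac{\sqrt n\,\E_n\psi}{\Var(\psi)^{1/2}}\,\{1+O(d_n)\}.
\]
By the Berry--Esseen theorem and Proposition~\ref{prop:bias}, the fraction on the right is within Kolmogorov distance $O(n^{-1/2}+\sqrt n\,\mathcal B(\hat\eta))$ of $N(0,1)$. Finally, $\sup_z|\Phi(z(1+d))-\Phi(z)|\lesssim|d|$ for $|d|\le1/2$.

(ii) Let $u$ be either $(A-q)(\Gamma-f_0)$ or $A(1-q)$, and let $\hat u_k$ be its estimate for fold $k$. By Lemma~\ref{lem:cens}, $\|\hat u_k-u\|=o_p(1)$. Chebyshev's inequality, applied conditionally on the training data of each fold, gives
\begin{equation}\label{eq:cross}
\E_n\hat u=\sum_k\frac{n_k}{n}\E\hat u_k+(\E_n-\E)u+o_p(n^{-1/2}).
\end{equation}
For the denominator of $\hat\theta$, the sum on the right is $\E[A(1-\hat q)]$ with the averaged $\hat q$. For the numerator, Proposition~\ref{prop:bias} shows that it is $\E[A(1-\hat q)\tau(X,U)]+o_p(n^{-1/2})$. These leading terms cancel on centering at $\theta(\hat q)$. Since $\theta(\hat q)\to\theta(q)$ in probability,
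\[
\hat\theta-\theta(\hat q)=\frac{(\E_n-\E)[(A-q)\{\Gamma-f_0-\theta(q)A\}]}{\E[A(1-q)]}+o_p(n^{-1/2}).
\]
The same expansion holds for $\tilde\theta-\theta(q)$, and the central limit theorem applies. Conditional Markov inequalities give $\E_n(\hat u-u)^2=o_p(1)$, which yields consistency of $\hat\sigma^2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:minimax}]
Truncate all estimators to $[-1,1]$, and set them to zero if their denominator vanishes. Every weight $v$ below lies in $[0,1]$ and has mean at least $L^{-2}$. Its sample mean falls below half its expectation with probability $O(1/n)$. Each ratio estimator therefore has expected error at most a constant times the sum of $n^{-1/2}$ and the absolute mean of its score at the target.

By \eqref{eq:ind} and \eqref{eq:bridge}, $\E[v(f_1-f_0)]=\E[v\tau(X,U)]$. For a known weight $v$, the plug-in estimator $\E_n[v(\bar f_1-\bar f_0)]/\E_nv$ thus estimates $\tau[v]$ with error $O(n^{-1/2}+\eps_f)$.

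Next compute $\hat\theta$ from the pilot, replacing $\bar\rho$ by zero if $\eps_\Lambda<\eps_\lambda\eps_\rho$. By \eqref{eq:identity} and Lemma~\ref{lem:cens}, it estimates $\theta(\bar q)$ with error
\[
O\big(n^{-1/2}+\eps_q\eps_f+\min(\eps_\Lambda,\eps_\lambda\eps_\rho)\big).
\]
The better of this estimator and the plug-in estimator gives \eqref{eq:rate3}.

For two weights $v$ and $v'$,
\begin{equation}\label{eq:weights}
|\tau[v]-\tau[v']|=\Big|\E\Big[\Big(\frac{v}{\E v}-\frac{v'}{\E v'}\Big)\{\tau(X,U)-\tau[1]\}\Big]\Big|\lesssim\kappa\|v-v'\|.
\end{equation}
Hence $\mathcal R(\theta(q))\lesssim r_n+\kappa\eps_q$. Also $\mathcal R(\tau[1])\lesssim n^{-1/2}+\eps_f$. Choosing the better target gives \eqref{eq:rate2}.

By \eqref{eq:weights}, the estimator for $\theta(\bar q)$ estimates $\tau^w$ with error $O(r_n+\kappa)$. The plug-in estimator with $v=(A-\bar q)^2$ has error $O(n^{-1/2}+\eps_f+\kappa\eps_q)$. The better of the two gives \eqref{eq:rate1}.
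\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
By \eqref{eq:ind}--\eqref{eq:obs} and Lemma~\ref{lem:cens}, $\E N=\E[r^2\tau(X,U)]$ and $\E D=\E r^2$. Equations \eqref{eq:adjoint} give
\[
\E[\alpha\delta_{f_A}]=\E[r^2\delta_g],\qquad \E[\beta_0\delta_q]=-2\E[r\delta_q],\qquad \E[\beta_1\delta_q]=-2\E[rg\delta_q].
\]
Expanding $\hat N$ and $\hat D$, and using these identities and \eqref{eq:obs}, we obtain
\begin{align*}
\E[\hat N-N]&=\E[\hat g\delta_q^2-2r\delta_q\delta_g-\delta_{\beta_1}\delta_q-\delta_\alpha\delta_{f_A}+\hat\alpha(\hat\Gamma-G)],\\
\E[\hat D-D]&=\E[\delta_q^2-\delta_{\beta_0}\delta_q].
\end{align*}
Both are $o_p(n^{-1/2})$. Apply \eqref{eq:cross} to $N$ and $D$, followed by the delta method.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{A Family of Well-Conditioned Laws}

In this family event times lie in $\{1/2,2\}$, and we take $G=\one\{T>1\}$. Since $\min(T,1)=(1+G)/2$, the restricted mean follows by an affine change that halves all effects. Write $b=2a-1$ and $B=2A-1$.

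\begin{lemma}\label{lem:family}
There is an absolute constant $\gamma_0\in(0,1/2]$ with the following property. Let $\gamma\in[0,\gamma_0]$, $s\in[0,1]$, $\nu\in[0,1/2]$ and $\xi,\zeta\in\{\pm1\}$. There is a well-conditioned uncensored law $Q^{\xi,\zeta}_{s,\nu}$, with no covariates and $U,W,Z\in\{\pm1\}^4$, that satisfies \eqref{eq:ind}--\eqref{eq:bounds} and the following.
\begin{enumerate}
\item[(a)] Its bridges are $q=(1+\nu z_1)/2$ and $f_a=1/2+\gamma F$, where
\[
F=(1-s)w_1b+s(\xi w_2-\nu b/8).
\]
\item[(b)] The law of $T$ given $(W,Z,A)$ does not depend on $(s,\nu,\xi,\zeta)$.
\item[(c)] The density of $(W,Z,B)$ relative to the uniform law, averaged over $\zeta$, is
\[
p^0=1+\tfrac18w_1z_1b+\tfrac18\xi w_2(z_1+\nu b).
\]
\item[(d)] We have $\tau(U)=\gamma\{\frac32(1-s)U_1-s\nu/4\}$, $\E(A-q)^2=(1+\nu^2)/4$, and
\[
\tau^w=-\frac{\gamma\nu}{4}\Big\{s+\frac{2(1-s)}{1+\nu^2}\Big\}.
\]
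\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The observed law.} Define
\[
\mu=w_1b+4w_3z_3+w_4z_4,\qquad \ell=s(w_1b-\xi w_2+\nu b/8)+4w_3z_3,
\]
so that $\mu-F=\ell+w_4z_4$. On the set $\mathcal D=\{w_j=z_j,\ j=1,2,3\}$ we have $1\le\ell\le7$. Put
\[
J=(1+\nu z_1b)(w_4-z_4/\ell)\ \text{ on }\mathcal D,\qquad J=0\ \text{ elsewhere},\qquad p=p^0+\zeta J/16 .
\]
Since $|p^0-1|\le5/16$ and $|J|\le3$, we have $1/2\le p\le3/2$. The function $J$ sums to zero over $(w_4,z_4)$, so $p$ is a density. We take it as the density of $(W,Z,B)$ and set $\E[G\mid W,Z,B]=1/2+\gamma\mu$. This gives (b) and (c).

\emph{The observable equations.} For the functions in (a), equations \eqref{eq:obs} read
\[
\sum_{z,b}p\,(b-\nu z_1)=0,\qquad \sum_wp\,(\ell+w_4z_4)=0.
\]
We check them separately for $p^0$ and $J$. For $p^0$, the first holds because $1$, $z_1b$ and $z_1+\nu b$ are all orthogonal to $b-\nu z_1$. The second sum is $16s\{z_1-(z_1+\nu b)+\nu b\}/8=0$.

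For $J$, the term containing $z_4$ drops out of the first sum. The other term vanishes because $\sum_b(1+\nu z_1b)(b-\nu z_1)=0$. The second equation holds because
\[
(w_4-z_4/\ell)(\ell+w_4z_4)=w_4(\ell-1/\ell)
\]
sums to zero over $w_4$.

\emph{Invertibility.} Fix $b$. Expand the rows of the matrix $p(\cdot,\cdot,b)$ in the basis $\{1,w_4\}$ and its columns in the basis $\{1,z_4\}$. It becomes
\[
\begin{pmatrix}P^0&\zeta D_2\\ \zeta D_1&0\end{pmatrix}.
\]
Here $D_1$ and $D_2$ are $8\times8$ diagonal matrices with entries $(1+\nu z_1b)/16$ and $-(1+\nu z_1b)/(16\ell)$. These entries are bounded away from zero, and their signs do not depend on $b$. Thus both matrices and their sum have bounded entries and determinants bounded away from zero. Their inverses are uniformly bounded.

\emph{The latent law.} Let $\Pi(w\mid u)=\frac34\one\{w=u\}+\frac1{64}$, which is invertible. Let $\bar p(z,b)$ be the average of $p$ over $w$. Give $(U,Z,B)$ the density
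\[
\tilde p(u,z,b)=\tfrac43\{p(u,z,b)-\tfrac14\bar p(z,b)\}\ge\tfrac16 .
\]
Then $\sum_u\Pi(w\mid u)\tilde p(u,z,b)=p(w,z,b)$, so $\tilde p(\cdot,\cdot,b)$ also has a bounded inverse. There are therefore uniformly bounded numbers $d_b(w,u)$ with
\[
\sum_ud_b(w,u)\tilde p(u,z,b)=\mu(w,z,b)p(w,z,b)\quad\text{for all }w,z,b.
\]
Given $U=u$, and independently of $(A,Z)$, draw $W$ from $\Pi(\cdot\mid u)$ and draw the potential outcomes so that
\[
\Prob\{G(a)=1,W=w\mid U=u\}=\tfrac12\Pi(w\mid u)+\gamma d_b(w,u).
\]
These are valid probabilities for small enough $\gamma_0$. The law satisfies \eqref{eq:ind} and has the observed law defined above. The invertibility of $\Pi$ and $\tilde p(\cdot,\cdot,b)$ turns \eqref{eq:obs} into \eqref{eq:bridge}, proving (a).

Finally, $f_1-f_0=\gamma\{2(1-s)W_1-s\nu/4\}$ and $\E[W_1\mid U]=3U_1/4$. Also $(A-q)^2=(1+\nu^2-2\nu Z_1B)/4$. Since $\E W_1=\E[Z_1B]=0$ and $\E[W_1Z_1B]=1/8$, part (d) follows.
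\end{proof}

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:minimax}}

Fix a target $\vartheta$ and an estimator whose largest risk over admissible pairs is $R$. We may assume that the estimator lies in $[-1,1]$. Let $X$ be uniform on $[0,1]$, divided into $M$ equal cells.

We repeatedly compare two finitely supported priors on admissible pairs. Suppose that they give the same joint law of the pilot and the sample, conditionally on the observations falling in distinct cells. Some cell is repeated with probability at most $n^2/(2M)$. The two means of the estimator therefore differ by at most $n^2/M$. Each is within $R$ of the corresponding prior mean of $\vartheta$. Hence
\begin{equation}\label{eq:compare}
\text{the two prior means of }\vartheta\text{ differ by at most }2R+n^2/M .
\end{equation}

Give each cell its own independent fair signs $(\xi,\zeta)$, and use $Q^{\xi,\zeta}_{s,\nu}$ as the conditional law in that cell. Call this prior $(s,\nu)$. In Steps 1--3 the pilot contains the exact $\lambda=0$ and the exact $\rho$. By Lemma~\ref{lem:family}(b), these do not depend on $(s,\nu)$ or on the signs.

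\paragraph{Step 1: all population targets.}
Let $\kappa>0$ and $\gamma=\gamma_0\kappa$, so that $\Var\{\tau(X,U)\}\le\kappa^2$. Inequality \eqref{eq:compare} applies to each of the following two moves.
\begin{itemize}
\item[(F)] \emph{From $(s,\nu)$ to $(s',\nu)$, where $3\gamma|s-s'|\le\eps_f$.} Use the bridges at $(s,\nu)$ as the pilot for both priors. It is admissible because $|\partial F/\partial s|\le3$. The pilot depends on the signs $\xi$ but not on the signs $\zeta$. Given all the $\xi$, observations in distinct cells have independent $\zeta$. By Lemma~\ref{lem:family}(b,c), their law does not depend on $s$.

\item[(Q)] \emph{From $(0,\nu)$ to $(0,\nu')$, where $|\nu-\nu'|\le\eps_q$.} Use the bridges at $(0,\nu)$ as the pilot. Because $s=0$, it depends on neither sign. Averaging over both signs gives the density $1+w_1z_1b/8$, which does not depend on $\nu$.
\end{itemize}

If $\vartheta$ is a population target, its prior mean $\Theta(s,\nu)$ is the same whichever pilot is attached. We can therefore add the inequalities \eqref{eq:compare} along the path
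\[
(1,0)\ \longrightarrow\ (0,0)\ \longrightarrow\ (0,\tfrac12)\ \longrightarrow\ (1,\tfrac12).
\]
The number of moves needed is at most
\[
2\lceil3\gamma/\eps_f\rceil+\lceil1/(2\eps_q)\rceil\le6\gamma/\eps_f+4/\eps_q .
\]
At both endpoints the effect is constant, by Lemma~\ref{lem:family}(d). The definition of a target forces $\Theta(1,0)=0$ and $\Theta(1,1/2)=-\gamma/8$. Thus
\[
\gamma/8\le(6\gamma/\eps_f+4/\eps_q)(2R+n^2/M).
\]
Letting $M\to\infty$ gives $R\gtrsim\min(\eps_f,\kappa\eps_q)$.

\paragraph{Step 2: the target $\tau^w$.}
Keep $\gamma=\gamma_0\kappa$ and use Lemma~\ref{lem:family}(d). One move (Q), from $(0,0)$ to $(0,\eps_q/2)$, changes $\tau^w$ by at least $\gamma\eps_q/5$. One move (F), from $(0,1/2)$ to $(\min\{1,\eps_f/(3\gamma)\},1/2)$, changes it by $\min(3\gamma,\eps_f)/40$. Hence $R\gtrsim\kappa\eps_q+\min(\kappa,\eps_f)$.

\medskip
It remains to show $R\gtrsim r_n$ for every target. The next three steps use only laws with constant effects. They therefore apply to all targets and all $\kappa\ge0$.

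\paragraph{Step 3: the product term.}
Take $\gamma=\gamma_0\eps_f$ and the pilot $\bar q=\bar f_0=\bar f_1=1/2$. Compare the priors $(1,0)$ and $(1,\eps_q/2)$. The pilot is admissible for both, since $|F|\le2$. It depends on neither sign, so the averaged laws agree as in (Q). The constant effects are $0$ and $-\gamma\eps_q/8$. Hence $R\gtrsim\eps_q\eps_f$.

\paragraph{Step 4: the sampling term.}
In this step and the next, let $U=W=Z$ be uniform on $16$ points and let $A$ be an independent fair coin. Let these variables be independent of $X$ and of the potential times. This design is well conditioned, with $q=1/2$.

Use no censoring and event times in $\{1/2,2\}$, with $\Prob\{T(0)=2\}=1/2$. Compare $\Prob\{T(1)=2\}=1/2$ with $\Prob\{T(1)=2\}=1/2+1/(4\sqrt n)$. The nuisance functions of the first law are an admissible pilot for both. The Kullback--Leibler divergence of the second sample from the first is at most $1/4$. Le Cam's two-point bound gives $R\gtrsim n^{-1/2}$.

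\paragraph{Step 5: the censoring term.}
Let $\delta=\min(\eps_f,\eps_\Lambda,\eps_\lambda\eps_\rho)$ and $j=\lceil1/\eps_\rho\rceil$. For a small absolute constant $c>0$, put
\[
\varphi(t)=cj^{-1}e^t\sin^3(2\pi jt),\qquad \chi(t)=\delta\varphi'(t).
\]
Then $\varphi(0)=\varphi(1)=\chi(0)=0$ and $\int_0^1e^{-t}\varphi(t)\,dt=0$. Uniformly on $[0,1]$,
\begin{equation}\label{eq:sizes}
|\varphi|\lesssim c/j\le c\eps_\rho,\qquad|\varphi'|\lesssim c,\qquad|\chi|\lesssim c\delta,\qquad|\chi'|\lesssim c\delta j\lesssim c\eps_\lambda .
\end{equation}
The total variation of $\varphi$ on $[0,1/2]$ is at least $2c$, so $\int_0^{1/2}\varphi'^2\ge8c^2$.

Under both priors, event and censoring times are independent given $X$, and both have unit hazard on $[0,1]$ in the control arm. Event times beyond $1$ are set to $2$, and censoring times beyond $1$ to $\infty$.

Under the first prior, each cell has an independent fair sign $\xi$, and for $t\le1$,
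\[
\Prob\{T(1)>t\mid X\}=e^{-t}\{1+\xi\varphi(t)\},\qquad \Prob\{C(1)>t\mid X\}=e^{-t}\{1+\xi\chi(t)\}.
\]
For small $c$ the hazards lie in $[1/2,2]$. The effect is identically zero for both choices of $G$. After averaging over $\xi$, the at-risk probability in the treated arm is $e^{-2t}(1+\varphi\chi)$. The averaged densities of observed events and observed censoring are
\[
e^{-2t}(1+\varphi\chi-\varphi'\chi)\qquad\text{and}\qquad e^{-2t}(1+\varphi\chi-\varphi\chi').
\]

The second prior is a single law, in which $T(1)$ and $C(1)$ have hazards
\[
1-\frac{\varphi'\chi}{1+\varphi\chi}\qquad\text{and}\qquad1-\frac{\varphi\chi'}{1+\varphi\chi}.
\]
It has exactly these observed densities; this is the construction of \cite{tsiatis}. Under this law,
\[
\Prob\{T(1)>t\}=e^{-t}\exp\Big(\delta\int_0^t\frac{\varphi'^2}{1+\varphi\chi}\Big).
\]
This is at least $e^{-t}$, and exceeds it by an amount of order $c^2\delta$ on $[1/2,1]$. The effect is therefore a constant of order $c^2\delta$ for both choices of $G$.

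Take as the pilot the nuisance functions for unit hazards in both arms. Writing $S_T$ for the event survival function, $\rho(t)$ equals $S_T(1)/S_T(t)$ or $t+\int_t^1S_T(y)\,dy/S_T(t)$. By \eqref{eq:sizes}, under either prior the supremum-norm errors are $O(c\delta)$ for $f_a$ and $\Lambda$, $O(c\eps_\lambda)$ for $\lambda$, and $O(c\eps_\rho)$ for $\rho$. The pilot is thus admissible for small $c$, and \eqref{eq:compare} gives $R\gtrsim\delta$.

\medskip
Steps 3--5 give the lower bound in \eqref{eq:rate3}. Adding Step 1 gives \eqref{eq:rate2}, and adding Step 2 gives \eqref{eq:rate1}. Every law used is well conditioned, and every pilot is accurate in the supremum norm. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

Choose $n_1<n_2<\cdots$ with $2^{-j}\sqrt{n_j}\,\eps_{n_j}\to\infty$. Let $X$ be uniform on $[0,1)$, and partition this set into intervals $I_j$ of length $2^{-j}$. Divide $I_j$ into $4n_j^2$ equal cells, each with independent fair signs $(\xi,\zeta)$. Draw $\nu_j$ independently and uniformly from $\{0,\eps_{n_j}/2\}$. On each cell of $I_j$, use $Q^{\xi,\zeta}_{0,\nu_j}$ with $\gamma=\gamma_0$.

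This defines a random law $P$ that does not depend on $n$. By Lemma~\ref{lem:family}(d),
\[
\tau^w=-\frac{\gamma_0}{2}\,\frac{\sum_j2^{-j}\nu_j}{\sum_j2^{-j}(1+\nu_j^2)} .
\]
The numerator of the last fraction is at most $1/2$ and its denominator lies in $[1,5/4]$. Its derivative in $\nu_j\in[0,1/2]$ is therefore at least $2^{-j}/4$. The two values of $\nu_j$ thus give targets at least $2a_j$ apart, where $a_j=\gamma_02^{-j}\eps_{n_j}/32$.

At sample size $n_j$, use the true nuisance functions as the pilot, except that $\bar q=1/2$ on $I_j$. At other sample sizes use the truth. All pilot errors are then at most $\eps_n$.

Condition on all parameters outside $I_j$. The pilot at $n_j$ is now fixed. With probability at least $7/8$, no cell of $I_j$ contains two observations. On that event, the law of the sample averaged over the signs in $I_j$ does not depend on $\nu_j$, as in (Q). Consequently
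\[
\pi_j(P)=\Prob_P\big(|\hat\tau_{n_j}-\tau^w|\ge a_j\big)
\]
has prior mean at least $7/16$. By the reverse Fatou lemma, some realization $P$ has $\limsup_j\pi_j(P)\ge7/16$. Since $\sqrt{n_j}\,a_j\to\infty$, the claim follows. \qed

\end{document}
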